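# A Fixed Softmax AlgoFormer Solves In-Context Least Squares at the Newton Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Softmax transformers can emulate gradient descent and Newton's method for in-context regression. The known constructions, including those for the AlgoFormer of Gao et al. (2025), linearize the softmax, so their weights must be chosen after the target accuracy. We remove this dependence. We construct one AlgoFormer, with a one-layer, one-head loop of width linear in the data dimension, whose output converges to the exact least-squares or ridge prediction on a given representation. It reaches error $\epsilon$ after $O(\log\kappa+\log\log(1/\epsilon))$ loops, where $\kappa$ is the condition number. The weights do not depend on $\epsilon$, on $\kappa$, or on the number of samples, and the samples may be arbitrary bounded vectors. Conversely, softmax transformers of bounded width and bounded weights need $\Omega\big(\log\kappa+(\log\log(1/\epsilon))^{1/2-o(1)}\big)$ layers.

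## 1 Introduction

A transformer (Vaswani et al., 2017) can fit a predictor to examples supplied in its prompt. Since the experiments of Garg et al. (2022), linear regression has been the standard problem on which to ask what algorithms this permits. One property of an ordinary numerical solver has been difficult to reproduce with softmax attention: the same program becomes arbitrarily accurate when it is run for longer.

With linear attention there is no such difficulty. Von Oswald et al. (2023) implement gradient descent exactly. Giannou et al. (2024) and Vladymyrov et al. (2024) obtain the Newton rate $O(\log\kappa+\log\log(1/\epsilon))$. Related results appear in Fu et al. (2023) and Gatmiry et al. (2024). For softmax attention, Giannou et al. (2023) approximate matrix products by linearization; see also Ching et al. (2026). Gao et al. (2025) use this technique to emulate gradient descent for the regression task of Guo et al. (2023), and also to emulate Newton's method. Each step has an error that vanishes only as certain weights diverge. For Gaussian kernel regression, Yan et al. (2026) use one softmax head, depth $O(\log(1/\epsilon))$, and feed-forward width $O(\sqrt{N/\epsilon})$ on $N$ samples. Liu et al. (2025) observe that the precision of trained softmax transformers saturates, and prove that one single-head softmax layer cannot multiply exactly.

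In this paper, we show that softmax attention imposes no error floor on a looped transformer, and that the Newton rate is attainable with fixed weights. Theorem 3.1 strengthens Theorem 3.1 of Gao et al. (2025) in three ways. One choice of weights serves every accuracy and condition number, the error decays doubly exponentially, and the loop has one head instead of two. To our knowledge, this is the first softmax construction that converges to the least-squares prediction at this rate with fixed weights. Theorem 4.1 limits how much faster any such construction could be.

## 2 Motivation and Proposed Method

We first fix the architecture and then describe the algorithm that its loop runs.

### 2.1 Preliminaries

We use the layers of Gao et al. (2025). Tokens are the columns of $X$, the softmax acts on columns, and

$$
\begin{aligned}
\mathrm{Attn}(X)&=X+\sum_{i=1}^h W_V^{(i)}X\,\mathrm{softmax}\big(X^\top W_K^{(i)\top}W_Q^{(i)}X\big),\\
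\mathrm{TF}(X)&=\mathrm{Attn}(X)+W_2\,\mathrm{ReLU}\big(W_1\mathrm{Attn}(X)+b_1\big)+b_2 .
\end{aligned}\tag{1}
$$

An AlgoFormer with $T$ loops is the composition $\mathrm{TF}_{\rm post}\circ(\mathrm{TF}_{\rm loop})^{T}\circ\mathrm{TF}_{\rm pre}$ of three transformers. All $T$ copies of the middle one share their weights. Arithmetic is over the reals.

### 2.2 Algorithmic Structure of the Loop

**Residuals as logits.** For a fixed small $c>0$, a head whose keys and values occur in opposite pairs evaluates

$$
\psi(s)=\frac pc\cdot\frac{\sinh(cs)}{\sum_{a=1}^p\cosh(cs_a)}=s+O(\|s\|^3),\qquad s\in\mathbb R^p. \tag{2}
$$

Here $\sinh$ acts entrywise, and we apply $\psi$ to matrices column by column. Replacing a product $K^\top Q$ by $\psi(K^\top Q)$ leaves a permanent error. However, the logits themselves are exactly bilinear. We therefore store an estimate $C$ and update it by

$$C\leftarrow C+\psi(K^\top Q-C).$$

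The exact product is a fixed point, and convergence to it is cubic. This is iterative refinement (Wilkinson, 1963), with the residual formed inside the softmax.

**From products to regression.** Two obstacles remain. First, the covariance is a sum over arbitrarily many samples, whereas a token has room for only a few vectors. We refine the covariances of small blocks of samples and average them. The loop sharpens its own positional attention by doubling a stored scale $\tau$.

Second, refining each product to high accuracy before taking a Newton step would multiply the two iteration counts. We instead run all refinements together. For the inversion we use the orthogonalizing form of the Newton–Schulz iteration (Kovarik, 1970; Björck and Bowie, 1971), which tolerates a constant relative error in each of its first $O(\log\kappa)$ steps.

**The loop.** The following *round* takes nine loops and is repeated indefinitely. Capital letters denote $p\times p$ matrices. The remaining symbols and the implementation are specified in Appendix A.1.

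| Step | Update | Purpose |
|---|---|---|
| 1 | $\tau\leftarrow2\tau$ | sharpen positional attention |
| 2 | $D\leftarrow$ samples of the block | join features and labels |
| 3 | $U\leftarrow U+\psi(\omega D^\top-U)$ | transpose the block |
| 4 | $H\leftarrow H+\psi(U^\top U-H)$ | form its covariance |
| 5 | $F\leftarrow\frac12\big(\Omega+\frac1nP\sum_\beta H_\beta\big)$ | assemble a system $F^\top u=b$ |
| 6 | $Y\leftarrow Y+\psi(F^\top Z-Y)$ | refine the preconditioned matrix |
| 7 | $r\leftarrow r+\psi(b-F^\top u-r)$ | refine the residual |
| 8 | $(u,r)\leftarrow\big(u+Z\psi(Y^\top r),\ r-Y\psi(Y^\top r)\big)$ | improve the solution |
| 9 | $(Z,Y)\leftarrow(ZW,YW)$, where $W=I+\frac12\psi(I-Y^\top Y)$ | improve the preconditioner |

Steps 2–5 are executed with errors proportional to $e^{-\tau}$. The other steps are executed exactly as written.

## 3 Expressive Power

We now state the main result, for regression with a representation.

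Let $\Phi^*$ be an $L$-layer (leaky) ReLU network with values in $\mathbb R^d$. All its widths, including that of the input, are at most $w$. The labels lie in $\mathbb R^m$, and we put $p=d+m$. Given $x_1,y_1,\dots,x_N,y_N,x_{\rm test}$ and a ridge parameter $\lambda\ge0$, write $\phi_i=\Phi^*(x_i)$ and $\phi_{\rm test}=\Phi^*(x_{\rm test})$, and define

$$
z_i=\begin{bmatrix}\phi_i\\y_i\end{bmatrix},\qquad
\Sigma=\frac1N\sum_{i=1}^N\phi_i\phi_i^\top+\lambda I,\qquad
\Gamma=\frac1N\sum_{i=1}^N\phi_iy_i^\top,\qquad
\hat y=\Gamma^\top\Sigma^{-1}\phi_{\rm test}.
$$

Thus $\hat y$ is the ridge prediction, or the least-squares prediction if $\lambda=0$. If $\lambda=0$ and $y_i=A\phi_i$, it equals $A\Phi^*(x_{\rm test})$.

Fix $R\ge1$. We call a prompt *admissible* if

$$
\|z_i\|\le R\ \text{ for all }i,\qquad \|\phi_{\rm test}\|\le R,\qquad 0\prec\Sigma\preceq I,\qquad\|\Gamma\|\le1 .
$$

Apart from invertibility of $\Sigma$, these conditions only fix the scale of bounded data. Put $\kappa=\|\Sigma^{-1}\|$, which is the condition number when $\|\Sigma\|=1$.

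The input is the interleaved prompt

$$
\begin{bmatrix}x_1&0&\cdots&x_N&0&x_{\rm test}&0&\cdots&0\\0&y_1&\cdots&0&y_N&0&0&\cdots&0\end{bmatrix},
$$

with zero rows and positional embeddings appended. There are fewer than $2p$ trailing blank tokens. The positional embeddings encode $N$ and $\lambda$, and do not depend on the samples, on $\kappa$, or on the accuracy.

**Theorem 3.1.** *For every $\Phi^*$, $m$ and $R$, there is an AlgoFormer with an $(L+1)$-layer $\mathrm{TF}_{\rm pre}$, a one-layer one-head $\mathrm{TF}_{\rm loop}$, and a one-layer $\mathrm{TF}_{\rm post}$ with the following properties.*

1. *The token dimension and all feed-forward widths are $O(w+p)$. Only $\mathrm{TF}_{\rm loop}$ uses attention. The nonzero weights of $\mathrm{TF}_{\rm loop}$ and $\mathrm{TF}_{\rm post}$ depend only on $(d,m,R)$ and have magnitude at most $(pR)^{O(1)}$.*

2. *For every $N\ge1$, every admissible prompt, every integer $k\ge0$, and every*
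$$T\ge90\log_2\kappa+9k+200,$$
*the output $\hat y_T$ at the test token satisfies*
$$\|\hat y_T-\hat y\|\le6\kappa R\cdot2^{-2^k}.$$

*In particular, $\hat y_T\to\hat y$. For $0<\epsilon\le1$, the error is at most $\epsilon$ after $O\big(\log(2\kappa)+\log\log(4R/\epsilon)\big)$ loops, with an absolute implied constant.*

**Remarks.** Appendix A.1 contains the proof. As in Guo et al. (2023) and Gao et al. (2025), the first layers evaluate $\Phi^*$. Our contribution is the loop. The table compares it with earlier constructions for fixed $R$. For those constructions, the count shown is that of the emulated algorithm.

| Construction | Attention | Loops or layers | Weights diverge as $\epsilon\to0$ |
|---|---|---|---|
| Gao et al. (2025), Theorem 3.1 | softmax, two heads | $O(\kappa\log(\kappa/\epsilon))$ | yes |
| Gao et al. (2025), Theorem 4.1 | softmax, two heads | $O(\log\kappa+\log\log(1/\epsilon))$ | yes |
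| Giannou et al. (2024) | linear | $O(\log\kappa+\log\log(1/\epsilon))$ | no |
| Theorem 3.1 above | softmax, one head | $O(\log\kappa+\log\log(1/\epsilon))$ | no |

Our activations have magnitude at most $(pR)^{O(1)}N^22^T$ in the rows used by the loop. At the stated number of loops, this is polynomial in $p,R,N,\kappa$ and $\log(1/\epsilon)$. So the large weights of the linearization have not been traded for activations of size $\epsilon^{-\Omega(1)}$.

## 4 Extensions and Further Analysis

Theorem 3.1 matches the rate known for linear attention. Since the softmax contains an exponential, one may ask for more:

*Can a softmax transformer with bounded weights converge substantially faster?*

We give a lower bound that also applies without weight sharing. Take $d=N=R=2$, $m=1$, $\lambda=0$, and the identity representation. For $\kappa\ge1$ and $\xi\in[0,1]$, let $\mathcal P(\kappa,\xi)$ be the prompt

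$$
x_1=\sqrt2\,\mathbf e_1,\quad y_1=0,\quad x_2=\sqrt{2/\kappa}\,\mathbf e_2,\quad y_2=\xi,\quad x_{\rm test}=\sqrt2\,\xi\,\mathbf e_2 .
$$

It is admissible, has condition number $\kappa$, and satisfies $\hat y=\sqrt\kappa\,\xi^2$.

**Theorem 4.1.** *For every integer $M\ge2$ there is a constant $C$ with the following property. Consider a transformer with $T\ge2$ layers of the form (1) and a fixed positional embedding, whose prediction is a fixed entry of its output. Suppose that all matrix dimensions, the numbers of heads and tokens, and the magnitudes of all weights and positional entries are at most $M$.*

1. *If its error on $\mathcal P(\kappa,1)$ is at most $1$, then $T\ge(\log\kappa)/C$.*
2. *Its largest error on the prompts $\mathcal P(1,\xi)$, $0\le\xi\le1$, is at least $\exp(-\exp(CT^2\log T))$.*

**Remarks.** Appendix A.2 contains the proof. The first part is an elementary bound on the size of the output. It shows that the term $\log\kappa$ in Theorem 3.1 is necessary. The second part shows that error $\epsilon$ requires $(\log\log(1/\epsilon))^{1/2-o(1)}$ layers. Its proof views the attention weights as a trajectory of a polynomial vector field. The use of multiplicity estimates to control functions along such trajectories goes back to Yomdin (1998).

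## 5 Conclusion and Discussion

One softmax head with fixed weights, placed in a loop, converges to the exact solution of in-context regression at the Newton rate. Three limitations remain.

First, the bounds match in $\kappa$ but not in $\epsilon$. We do not know whether $\Omega(\log\log(1/\epsilon))$ layers are necessary.

Second, the construction uses full attention and a small amount of padding. The transposition in step 3 is unavailable under a causal mask, and we make no claim for decoders.

Third, the results concern expressive power in real arithmetic. We have not studied rounding errors or whether training finds such weights, and we report no experiments.

## A Technical Proofs

**Notation.** The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The standard basis vectors are $\mathbf e_a$, and a semicolon denotes vertical stacking. We put $\nu_t=2^{-2^t}$, so that $\nu_0=1/2$ and $\nu_{t+1}=\nu_t^2$.

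### A.1 Proof for Theorem 3.1

The following constants depend only on $p\ge2$ and $R$:

$$
\delta=10^{-3},\quad B=4p^2R^2,\quad\theta=\frac{\delta}{3B},\quad\gamma=\frac{\theta}{512B^6},\quad c=\sqrt{\frac{\gamma}{2p^2}},\quad\tau_0=\ln\frac{12pR+48p^2/c}{\theta}.
$$

After step 1 of round $t\ge1$ we have $\tau=2^t\tau_0$. Since $\tau_0\ge3$, we have $\tau-\tau_0\ge3\cdot2^{t-1}\ge2^{t+1}\ln2$. Hence

$$
(12pR+48p^2/c)\,e^{-\tau}\le\theta\nu_t^2. \tag{3}
$$

Let $P=\mathrm{diag}(I_d,0_m)$ and $\Omega=\lambda P+I-P$. The loop will solve $Su=b$, where

$$
S=\frac12\begin{bmatrix}\Sigma&0\\\Gamma^\top&I_m\end{bmatrix},\qquad
b=\frac1R\begin{bmatrix}\phi_{\rm test}\\0\end{bmatrix},\qquad
S^{-1}b=\frac2R\begin{bmatrix}\Sigma^{-1}\phi_{\rm test}\\-\hat y\end{bmatrix}. \tag{4}
$$

Admissibility gives $\|S\|\le1$, $\|S^{-1}\|\le4\kappa$ and $\|b\|\le1$.

**Positional embedding.** Put $n=p\lceil(N+1)/p\rceil$ and $\omega=\sqrt{n/N}$. Then $n\le N+p$ and $\omega^2\le2p$. Pad the prompt to $2n$ tokens and group consecutive pairs into *cells* $1,\dots,n$. The first token of a cell has sign $+$ and the second has sign $-$. Cell $i=(\beta-1)p+a$, where $1\le a\le p$, is cell $a$ of *block* $\beta$. Set $z_i=0$ for $i>N$.

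The *state* of a token in this cell has $O(p)$ coordinates, in three groups.

- **Positions:** $1,i,\beta,\mathbf e_a,\omega\mathbf e_a,\Omega\mathbf e_a$, and $\tau\cdot(i;i^2;\beta;\beta^2;\mathbf e_a)$. Initially $\tau=\tau_0$.
- **Data:** two vectors in $\mathbb R^p$. The first, $\zeta$, equals $(\phi_i;0)$ at the token of $x_i$, equals $(0;y_i)$ at the token of $y_i$, and is zero at the test and blank tokens. The second equals $b$ at the test token and is zero elsewhere. Each token uses it as its own right-hand side in step 7.
- **Working registers:** vectors $u,r$, and column $a$ of the block's matrices $D,U,H,F,Y,Z$. Initially $Z=I$ and the others are zero.

The embedding supplies the positions and the initial working registers. It also supplies indicators of the training inputs and of the test input, and the vector $\chi$ of Lemma A.1 with $\chi_0=\tau_0Bn^2$.

An *instruction* updates all states $h_j\in\mathbb R^{D_0}$ simultaneously by

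$$
h_j\leftarrow \mathsf Ah_j+\sum_l\pi_{lj}\mathsf V_{\mathrm{sg}(l)}h_l,\qquad
\pi_{lj}\propto\exp\langle \mathsf K_{\mathrm{sg}(l)}h_l,\mathsf Qh_j\rangle,\qquad\sum_l\pi_{lj}=1 .
$$

Here $\mathrm{sg}(l)$ is the sign of token $l$, and $\mathsf A,\mathsf Q,\mathsf K_\pm,\mathsf V_\pm$ are fixed square matrices. The first lemma places a cycle of instructions in one layer. Simulations of this kind also appear in Saunshi et al. (2025).

**Lemma A.1.** *Consider a cycle of nine instructions with matrix entries bounded by $C_0\ge1$, the first of which has $\mathsf Q=\mathsf K_\pm=\mathsf V_\pm=0$. There is a one-layer one-head transformer, with widths $O(D_0)$ and weights of size $(2C_0D_0)^{O(1)}$, that has the following property.*

*Suppose that $\|h_j\|_\infty\le2^\ell\chi_0$ after $\ell$ instructions, for all $j$ and all $\ell\ge0$. Start token $j$ at $(h_j;0;0;0;0;\chi)$, where $\chi$ is indexed by $\{1,\dots,9\}\times\{\pm\}$, vanishes at $(1,\mathrm{sg}(j))$, and equals $\chi_0$ elsewhere. Then each application of the layer executes the next instruction exactly.*

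*Proof.* Suppose that $\ell$ instructions have been executed and that instruction $\iota$ is next. We maintain that a token of sign $s$ holds

$$(h;\ \mathsf Q^\iota h;\ \mathsf K^\iota_sh;\ \mathsf V^\iota_sh;\ 0;\ \chi),$$

where $\chi$ vanishes at $(\iota,s)$ and equals $2^\ell\chi_0$ elsewhere. This is true initially.

The head reads slots two, three and four as query, key and value, and writes to slot five. Let $x$ consist of the first five slots afterwards. The attention output is a convex combination of values, so $\|x\|_\infty\le C_0D_02^\ell\chi_0$.

The increment of $x$ that completes the instruction and restores the invariant is $\Lambda_{\iota,s}x$, for a fixed matrix $\Lambda_{\iota,s}$ with polynomially bounded entries. Choose $C_1=(2C_0D_0)^{O(1)}$ so that $\|\Lambda_{\iota',s'}x\|_\infty\le C_12^\ell\chi_0$ for all $(\iota',s')$. The feed-forward network adds

$$
\sum_{\iota',s'}\Big[\mathrm{ReLU}(\Lambda_{\iota',s'}x-C_1\chi_{\iota',s'}\mathbf 1)-\mathrm{ReLU}(-\Lambda_{\iota',s'}x-C_1\chi_{\iota',s'}\mathbf 1)\Big]=\Lambda_{\iota,s}x .
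$$

It also doubles $\chi$ and shifts its first index cyclically. This is a linear function of $\chi=\mathrm{ReLU}(\chi)$. ∎

**Lemma A.2.** *Every $E\in\mathbb R^p$ or $E\in\mathbb R^{p\times p}$ satisfies $\|\psi(E)-E\|\le\gamma\|E\|^3$.*

*Proof.* For a vector $s$, put $x=cs$ and $\mu=\frac1p\sum_a\cosh x_a$, so that $c\psi(s)=\sinh(x)/\mu$. If $\|x\|\le1$, then $\|\sinh x-x\|\le0.18\|x\|^3$ and $1\le\mu\le1+0.55\|x\|^2$. Hence $\|c\psi(s)-x\|\le\|x\|^3$. If $\|x\|\ge1$, then $\|c\psi(s)\|_1\le p$ gives $\|c\psi(s)-x\|\le2p\|x\|^3$.

In both cases $\|\psi(s)-s\|\le2pc^2\|s\|^3$. Applying this to $p$ columns costs a factor $\sqrt p$, and $2p^{3/2}c^2\le\gamma$. ∎

**Lemma A.3.** *Let $a_t=\nu_t$ for all $t$, or $a_t=\nu_t^2$ for all $t$, and let $\theta\le\alpha\le\delta$. Suppose that nonnegative numbers $\eta_t$ satisfy $\eta_0\le B$ and*

$$\eta_t\le\alpha a_t+\gamma(B\eta_{t-1}+\alpha a_t)^3\qquad(1\le t\le t_1).$$

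*Then $\eta_t\le2\alpha a_t$ for $1\le t\le t_1$.*

*Proof.* We have $\eta_{t-1}\le4Ba_{t-1}$, because $a_0\ge1/4$ when $t=1$ and by induction afterwards. The cubic term is therefore at most $\gamma(8B^2a_{t-1})^3\le\theta a_t\le\alpha a_t$. ∎

**The nine instructions.** Suppose that both tokens of cell $a$ in block $\beta$ hold column $a$ of matrices $K_\beta$ and $V_\beta$. Give the token of sign $\pm$ the key $\pm cK_\beta\mathbf e_a$ and the value $\pm(p/c)V_\beta\mathbf e_a$. By (2), attention restricted to block $\beta$ answers a query $q$ with $V_\beta\psi(K_\beta^\top q)$. A related cancellation, between two heads, appears in von Oswald et al. (2023). We use this head in two ways.

*Global use.* If $K_\beta=K$ and $V_\beta=V$ in every block, attention over all tokens returns exactly $V\psi(K^\top q)$.

*Local use.* Take $V_\beta=I$. For a query in block $\beta$ and a key in block $\beta'$, add $\tau(2\beta\beta'-\beta'^2)$ to the logit. This is an inner product of positional coordinates, and it has the same effect as adding $-\tau(\beta-\beta')^2$. Suppose that all logits have magnitude at most $1$ before this addition. Then the attention mass outside block $\beta$ is at most

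$$e^2\sum_{j\in\mathbb Z\setminus\{0\}}e^{-\tau j^2}\le e^2\cdot3.2\,e^{-\tau}\le24e^{-\tau}.$$

Every value has norm $p/c$. So if $Q_\beta$ is the matrix of queries of the block, the matrix of outputs is within $48p^2e^{-\tau}/c$ of $\psi(K_\beta^\top Q_\beta)$.

Step 1 is linear. Step 2 erases $D$ and uses values $2\zeta$ and logits $\tau(2ij-j^2)$ from cell $i$ to cell $j$. Cell $i$ receives the average of the $z_j$ with weights proportional to $e^{-\tau(i-j)^2}$.

Step 5 resets $F$ to $\Omega/2$ and uses queries $\tau\mathbf e_a$, keys $\pm\mathbf e_a$ and values $\pm PH_\beta\mathbf e_a/(2p)$. Every block receives the same matrix

$$
F=\frac12\Big(\Omega+\frac\varrho nP\sum_\beta H_\beta\Big),\qquad
\varrho=\frac{\sinh\tau}{\cosh\tau+p-1},\qquad0\le1-\varrho\le2pe^{-\tau}. \tag{5}
$$

The other steps are as follows.

| Step | Use | Keys | Queries | Values | Added to |
|---|---|---|---|---|---|
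| 3 | local | $(D;I)$ | $(\omega I;-U)$ | $I$ | $U$ |
| 4 | local | $(U;I)$ | $(U;-H)$ | $I$ | $H$ |
| 6 | global | $(F;I)$ | $(Z;-Y)$ | $I$ | $Y$ |
| 7 | global | $(I;F)$ | $(b-r;-u)$ | $I$ | $r$ |
| 8 | global | $Y$ | $r$ | $(Z;-Y)$ | $(u;r)$ |
| 9 | global | $(I;Y)$ | $(I;-Y)$ | $\frac12(Z;Y)$ | $(Z;Y)$ |

Whenever a matrix register is updated, the two tokens of a cell issue the same query, so their copies remain equal. Since $F$ is the same in all blocks, induction shows that $Y$ and $Z$ are too. The vectors $b,u,r$ differ between tokens, but are never used as keys or values. Thus steps 6–9 are exact.

**Lemma A.4.** *The matrix $F_t$ computed in round $t\ge1$ satisfies $\|F_t^\top-S\|\le\delta\nu_t^2$. Moreover, $D,U,H$ always have norm at most $B$.*

*Proof.* Let $D_\beta^*$ have as columns the $z_i$ of block $\beta$. Put $U_\beta^*=\omega D_\beta^{*\top}$ and $H_\beta^*=U_\beta^{*\top}U_\beta^*$. Then

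$$\|U_\beta^*\|\le\sqrt2\,pR\le B/4,\qquad\|H_\beta^*\|\le B/2.$$

Since $\frac1n\sum_\beta H_\beta^*=\frac1N\sum_iz_iz_i^\top$, we also have

$$
S^\top=\frac12\Big(\Omega+\frac1nP\sum_\beta H_\beta^*\Big). \tag{6}
$$

After step 2, each column of $D$ has norm at most $R$ and error at most $2R\cdot3.2e^{-\tau}$. Hence $\|\omega D_\beta^\top-U_\beta^*\|\le12pRe^{-\tau}$.

We now argue by induction over the steps. As long as $\|U_\beta\|,\|H_\beta\|\le B$ in all blocks, the logits in steps 3 and 4 have magnitude at most $2cB^2\le1$ before the positional term is added. So the estimate for local use applies.

Let $\eta_t=\max_\beta\|U_\beta-U_\beta^*\|$ after round $t$. Lemma A.2 and (3) give

$$\eta_t\le\theta\nu_t^2+\gamma(\eta_{t-1}+\theta\nu_t^2)^3.$$

By Lemma A.3, $\eta_t\le2\theta\nu_t^2$. Consequently $\|U_\beta^\top U_\beta-H_\beta^*\|\le2B\theta\nu_t^2$.

Let $\eta_t'=\max_\beta\|H_\beta-H_\beta^*\|$ after round $t$. Since $2B\theta+\theta\le\delta$, the same argument gives

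$$\eta_t'\le\delta\nu_t^2+\gamma(\eta_{t-1}'+\delta\nu_t^2)^3,\qquad\text{hence}\qquad\eta_t'\le2\delta\nu_t^2.$$

These error bounds preserve $\|U_\beta\|,\|H_\beta\|\le B$, which closes the induction.

There are $n/p$ blocks, so (3), (5) and (6) yield

$$
\|F_t-S^\top\|\le\frac1{2p}\big(2\delta\nu_t^2+pBe^{-\tau}\big)\le\delta\nu_t^2. \qquad ∎
$$

The next lemma is the main estimate. It applies at every token, since it uses only $\|b\|\le1$. Write $Z_t,Y_t,u_t,r_t$ for the registers just after step 7 of round $t$.

**Lemma A.5.** *Let $t_0=1+\lceil10\log_2(4\kappa)\rceil$. For every $k\ge0$,*

$$\|b-Su_{t_0+k}\|\le3\nu_k .$$

*Throughout round $t$, the registers $Z,Y,u,r$ have norm at most $3\cdot2^t$.*

*Proof.* Define

$$
X_t=SZ_t,\quad s_t=b-Su_t,\quad\rho_t=\|I-X_t^\top X_t\|,\quad\eta_t=\max\{\|X_t-Y_t\|,\|s_t-r_t\|\}.
$$

We first prove by induction that, for all $t\ge1$,

$$
\|Z_t\|\le2^{t-1},\quad\|u_t\|\le3\cdot2^{t-1},\quad\|X_t\|\le1.1,\quad\|s_t\|\le1.1,\quad\eta_t\le2\delta\nu_t. \tag{7}
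$$

*Steps 6 and 7.* We have $3\cdot2^{t-1}\nu_t\le1$. So Lemma A.4 and the first two bounds of (7) show that $(F_t^\top-S)Z_t$ and $(F_t^\top-S)u_t$ have norm at most $\delta\nu_t$. Let $\bar\eta_t$ be the larger of $\|X_t-Y\|$ and $\|s_t-r\|$ just before step 6. Lemma A.2 gives

$$
\eta_t\le\delta\nu_t+\gamma(\bar\eta_t+\delta\nu_t)^3. \tag{8}
$$

For $t=1$ we have $Z_1=I$, $u_1=0$ and $\bar\eta_1\le1$. Thus (7) follows from Lemma A.3 with $\eta_0=1$. Now assume (7) up to round $t$. In particular, $\rho_t\le1$ and $\|Y_t\|,\|r_t\|\le1.2$.

*Step 8.* Put $g=Y_t^\top r_t$. Then $\|g\|\le1.44$, so $\|\psi(g)-g\|\le0.01\|g\|$ and $\|\psi(g)\|\le3$. This gives $\|u_{t+1}\|\le3\cdot2^t$ and

$$
\|r_t-Y_t\psi(g)\|^2\le\|r_t\|^2-1.98\|g\|^2+(1.2\cdot1.01)^2\|g\|^2\le\|r_t\|^2 .
$$

Since $s_{t+1}=s_t-X_t\psi(g)$, we have

$$
\|s_{t+1}-(r_t-Y_t\psi(g))\|\le4\eta_t. \tag{9}
$$

Therefore $\|s_{t+1}\|\le\|s_t\|+5\eta_t$. Summing over the rounds gives $\|s_{t+1}\|\le1+10\delta\sum_{j\ge1}\nu_j\le1.1$.

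*Step 9.* Let $W_t$ be the matrix used in this step, and let $\widetilde W=\frac12(3I-X_t^\top X_t)$. Then $0.895I\preceq\widetilde W\preceq1.5I$. Since $\|Y_t^\top Y_t-X_t^\top X_t\|\le5\delta\nu_t$, Lemma A.2 gives

$$
\|W_t-\widetilde W\|\le\tfrac52\delta\nu_t+\tfrac\gamma2(\rho_t+5\delta\nu_t)^3\le3\delta(\nu_t+\rho_t^3).
$$

Thus $\|W_t\|\le2$ and $\|Z_{t+1}\|\le2^t$. Furthermore,

$$
X_{t+1}=X_tW_t=X_t\widetilde W(I+\Delta),\qquad\|\Delta\|\le4\delta(\nu_t+\rho_t^3)\le0.005. \tag{10}
$$

The singular values of $X_t\widetilde W$ are $f(\sigma)=\sigma(3-\sigma^2)/2$, where $\sigma$ ranges over those of $X_t$. Since $0\le f\le1$ on $[0,1.1]$, we get $\|X_{t+1}\|\le1.005$.

Finally, $\|X_{t+1}-Y_tW_t\|\le2\eta_t$. Together with (9), this gives $\bar\eta_{t+1}\le4\eta_t\le B\eta_t$. Now (8) and Lemma A.3 give $\eta_{t+1}\le2\delta\nu_{t+1}$. This proves (7) and the stated bounds on the registers.

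*Growth of the small singular values.* On $[0,0.9]$ we have $0.995f(\sigma)\ge1.08\sigma$. On $[0.9,1.1]$ we have $0.995f(\sigma)\ge0.9$. The perturbation in (10) is multiplicative, so

$$\sigma_{\min}(X_{t+1})\ge\min\{1.08\,\sigma_{\min}(X_t),\,0.9\}.$$

Since $\sigma_{\min}(X_1)\ge1/(4\kappa)$ and $1.08^{10}>2$, all singular values of $X_{t_0}$ lie in $[0.9,1.1]$. Hence $\rho_{t_0}\le0.21$.

*Quadratic convergence.* With $x=1-\sigma^2$, we have $1-f(\sigma)^2=\frac34x^2+\frac14x^3$. So (10) implies

$$\rho_{t+1}\le\rho_t^2+2\|\Delta\|+\|\Delta\|^2\le1.01\rho_t^2+0.01\nu_t .$$

Since $\nu_{t_0+k}\le\nu_{k+1}$, induction gives $\rho_{t_0+k}\le\nu_k/2$.

For the residual, write

$$s_{t+1}=(I-X_tX_t^\top)s_t-X_t\big(\psi(g)-X_t^\top s_t\big).$$

The matrix $X_t$ is square, so $\|I-X_tX_t^\top\|=\rho_t$. Also

$$\|g-X_t^\top s_t\|\le2.3\eta_t,\qquad\|\psi(g)-g\|\le7\gamma(\|s_t\|^3+\eta_t^3).$$

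It follows that

$$\|s_{t+1}\|\le\rho_t\|s_t\|+0.01\|s_t\|^3+0.01\nu_t .$$

We have $\|s_{t_0}\|\le1.1\le3\nu_0$. If $\|s_{t_0+k}\|\le3\nu_k$, then

$$\|s_{t_0+k+1}\|\le(1.5+0.27+0.01)\nu_{k+1}\le3\nu_{k+1}. \qquad ∎$$

**Proof for Theorem 3.1.** Set $W_V=0$ in $\mathrm{TF}_{\rm pre}$ and $\mathrm{TF}_{\rm post}$. Both the identity and the leaky ReLU are linear combinations of $\mathrm{ReLU}(x)$ and $\mathrm{ReLU}(-x)$. A residual feed-forward layer of width $O(w)$ can therefore replace its input by the next layer of $\Phi^*$. After $L$ layers, each input token holds its feature vector and all other tokens hold $\Phi^*(0)$.

Let $R'=\max\{R,\|\Phi^*(0)\|\}$. For a bit $o$ and any of these vectors $\phi$,

$$\mathrm{ReLU}(\phi-R'(1-o)\mathbf 1)-\mathrm{ReLU}(-\phi-R'(1-o)\mathbf 1)=o\,\phi .$$

Using the two indicators as $o$, layer $L+1$ writes $b$ and the feature part of $\zeta$ exactly. The label rows of the prompt form the rest of $\zeta$.

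The nine instructions depend only on $(d,m,R)$ and have entries of size $(pR)^{O(1)}$. During round $t$, the positional coordinates are at most $2^t\tau_0n^2$ and the data coordinates are at most $R$. Lemmas A.4 and A.5 bound the remaining coordinates. Hence the hypothesis of Lemma A.1 holds with $\chi_0=\tau_0Bn^2$, and that lemma supplies $\mathrm{TF}_{\rm loop}$. Its proof also gives the bound on activations stated after Theorem 3.1.

The post-transformer adds $-R/2$ times the last $m$ coordinates of $u$ to the label rows, which are zero at the test token. After $T$ loops, the register $u$ holds $u_t$ for some

$$t>T/9\ge10\log_2\kappa+22+k\ge t_0+k .$$

By (4) and Lemma A.5,

$$
\|\hat y_T-\hat y\|\le\frac R2\,\|S^{-1}\|\,\|b-Su_t\|\le6\kappa R\,\nu_k .
$$

The last assertion of the theorem follows by taking $k=\lceil\log_2\log_2(6\kappa R/\epsilon)\rceil$. ∎

### A.2 Proof for Theorem 4.1

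We use two published results, in slightly weakened form.

**Lemma A.6** (Gabrielov, 1999; see also Binyamini, 2016, Section 1.2.2). *Let a polynomial vector field on $\mathbb C^v$ have degree at most $q$ and be nonzero at a point. Let $G$ be a polynomial of degree at most $q$ that does not vanish identically on the trajectory through this point. Then the order of vanishing of $G$ along the trajectory at this point is at most $v(2vq)^{2v}$.*

**Lemma A.7** (Jeronimo et al., 2013, Theorem 1). *Let $\Theta\subset\mathbb R^v$, with $v\ge2$, be a compact convex polytope defined by at most $3v$ linear constraints. Let $\Psi$ be a polynomial of degree at most an even integer $q\ge2$. Suppose that $\Psi$ and the constraints have integer coefficients of magnitude at most $H_0$, where $H_0\ge8v$. If $\Psi>0$ on $\Theta$, then*

$$\min_\Theta\Psi\ge(16H_0q^v)^{-v2^vq^v}.$$

**Proof for Theorem 4.1.** Constants $C$ depend only on $M$ and may change between occurrences.

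Attention forms convex combinations of values. Therefore each layer satisfies

$$1+\|\mathrm{TF}(X)\|_{\max}\le C(1+\|X\|_{\max}), \tag{11}$$

where $\|\cdot\|_{\max}$ is the largest magnitude of an entry. An error of at most $1$ on $\mathcal P(\kappa,1)$ forces $\sqrt\kappa\le C^T+1$. This proves the first part.

For the second part, write the embedded prompt as $X^0+\xi X^1$. The entries of $X^0$ and $X^1$ are bounded by $M$.

*An analytic family.* A *pattern* replaces each ReLU unit, at each token, by either the identity or zero. There are at most $J=2^{M^2T}$ patterns. At every $\xi$, the transformer agrees with the network given by some pattern.

Fix a pattern. For each softmax column, with logits $s_l(\xi)$, introduce a free probability vector $\pi^0$ and replace the attention weights by

$$
\pi_l(\xi)=\frac{\pi^0_l\,e^{s_l(\xi)-s_l(0)}}{\sum_k\pi^0_k\,e^{s_k(\xi)-s_k(0)}} . \tag{12}
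$$

Choosing $\pi^0=\mathrm{softmax}(s(0))$ recovers ordinary attention. Let $\vartheta$ collect the weights, $X^0$, $X^1$, and all the vectors $\pi^0$. It ranges over a product $\Theta$ of intervals $[-M,M]$ and simplices, in at most $CT$ variables.

For $\vartheta\in\Theta$, let $g_\vartheta(\xi)$ be the output minus $\xi^2$. This function is real analytic on $\mathbb R$. Inequality (11) still holds, so the output grows at most linearly in $\xi$. Hence $g_\vartheta$ is not identically zero, and its order of vanishing at $0$ is finite for every $\vartheta\in\Theta$.

*Taylor coefficients.* Call the sum of the absolute values of the coefficients of a polynomial its *length*. Treat all attention weights $\pi$ as variables. Every activation and logit is then an integer polynomial in $(\xi,\pi,\vartheta)$ of degree at most $CT$ and length at most $C^T$. The logits of a layer involve only attention weights of earlier layers.

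Differentiating (12) gives

$$\pi_l'=\pi_l\Big(s_l'-\sum_k\pi_ks_k'\Big).$$

Apply the chain rule and substitute layer by layer. Each layer adds at most $CT$ to the degree and multiplies the length by at most $C^T$. We obtain $\pi_l'=\Pi_l(\xi,\pi,\vartheta)$, where the $\Pi_l$ are integer polynomials of degree at most $CT^2$ and length at most $e^{CT^2}$.

Let $\mathcal D=\partial_\xi+\sum_l\Pi_l\partial_{\pi_l}$, with the sum over all attention weights. Let $G$ be the polynomial representing $g_\vartheta$. Then

$$G_j(\vartheta):=g_\vartheta^{(j)}(0)=(\mathcal D^jG)(0,\pi^0,\vartheta).$$

Applying $\mathcal D$ to a polynomial of degree $q$ multiplies its length by at most $qe^{CT^2}$. So $G_j$ is an integer polynomial of degree at most $C(j+1)T^2$ and length at most $j!\,e^{C(j+1)T^2}$. The Taylor coefficients $a_j=G_j(\vartheta)/j!$ therefore satisfy

$$|a_j|\le\Lambda^{j+1},\qquad\Lambda=e^{CT^2}. \tag{13}$$

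By analyticity, the Taylor series represents $g_\vartheta$ for $|\xi|<1/\Lambda$.

For fixed $\vartheta$, the field $\mathcal D$ has at most $CT$ variables and is nowhere zero. By Lemma A.6, $g_\vartheta$ vanishes at $0$ to order at most $\mu=\lceil e^{CT\log T}\rceil$. Thus $\Psi=\sum_{j\le\mu}G_j^2$ is positive on $\Theta$. Both its degree and the logarithm of its length are at most $e^{CT\log T}$. Apply Lemma A.7, divide by $\mu+1$, take a square root, and divide by $\mu!$. This gives

$$
\max_{j\le\mu}|a_j|\ge\alpha:=\exp(-\exp(CT^2\log T)). \tag{14}
$$

The numbers $\Lambda,\mu,\alpha$ are the same for all patterns.

*Interpolation.* Let $\epsilon$ be the largest error of the original transformer on $[0,1]$. Put

$$
E=4eJ,\qquad\rho=\frac1{2E\Lambda},\qquad\ell=\Big\lceil\log_2\frac{2\Lambda}{\alpha\rho^\mu}\Big\rceil .
$$

Then $\mu\le\ell\le\exp(CT^2\log T)$. Among $\ell J+1$ equally spaced points from $0$ to $\rho$, some $\ell+1$ points $\rho x_0<\dots<\rho x_\ell$ share a pattern. Take this pattern and the value of $\vartheta$ that recovers ordinary attention. Then $|g_\vartheta(\rho x_i)|\le\epsilon$ for each $i$. By (13), the polynomial $\sum_{j\le\ell}a_j\rho^jx^j$ has magnitude at most $\epsilon+\Lambda(2E)^{-\ell}$ at each $x_i$.

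The nodes lie in $[0,1]$ and satisfy $|x_i-x_k|\ge|i-k|/(\ell J)$. The lengths of their Lagrange basis polynomials therefore sum to at most

$$\sum_{i=0}^\ell\frac{2^\ell(\ell J)^\ell}{i!\,(\ell-i)!}=\frac{(4\ell J)^\ell}{\ell!}\le E^\ell .$$

Combining this with (14) gives

$$\alpha\rho^\mu\le E^\ell\epsilon+\Lambda2^{-\ell}\le E^\ell\epsilon+\tfrac12\alpha\rho^\mu .$$

Hence $\epsilon\ge\frac12\alpha\rho^\mu E^{-\ell}\ge\exp(-\exp(CT^2\log T))$. ∎
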